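\documentclass[10pt,a4paper,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Ker}{\mathcal K}
\newcommand{\oH}{\overline H}
\newcommand{\oS}{\overline S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{HJB equations with unbounded control and diffusion operators: a short proof under two-time $\Gamma$-smoothing, with application to stochastic Volterra equations}
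\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolli and de Feo recently studied control problems on Hilbert spaces with unbounded control and diffusion operators, motivated by stochastic Volterra equations with completely monotone kernels. Their main theorem asserts that, under a condition called $\Gamma$-smoothing, the Hamilton--Jacobi--Bellman equation has a mild solution which is differentiable in the control directions. We give a short proof of a corrected form of this theorem. A correction is unavoidable: we exhibit a system in $\R^2$ that meets all their assumptions and has no such solution. We therefore require $\Gamma$-smoothing on every subinterval of the time horizon, which is the estimate that the original argument uses.

Under this condition, for a bounded control set and a bounded continuous cost of the observed terminal state, we prove existence, uniqueness among cylindrical solutions, and a verification theorem. If the terminal cost and a minimizer of the Hamiltonian are Lipschitz, we also obtain an optimal feedback. Everything rests on one Gaussian integration by parts and one use of the chain rule. The stronger condition holds for all the scalar Volterra equations considered by Bolli and de Feo, so it costs nothing in that application.
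\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\subsection{Model problems}

\paragraph{Stochastic Volterra integral equations.}
Let $\Ker$ be a completely monotone kernel, possibly singular at the origin. The motivating problem is to steer
\begin{equation}\label{eq:svie}
\xi(s)=\xi_0(s)+\int_0^s\Ker(s-r)\,[c\,\xi(r)+b\,u(r)]\dd r+\int_0^s\Ker(s-r)\,g\dd W(r)
\end{equation}
so as to minimize $\E[\int_0^T\ell_1(u(s))\dd s+\bar\phi(\xi(T))]$. The process $\xi$ is not Markov in general, but it can be written as $\Gamma X$, where $X$ is the state of a system in a Hilbert space $H$ and $\Gamma$ is linear.

\paragraph{Equations on Hilbert spaces.}
The lifted problem has the form
\begin{gather}
\mathrm dX(s)=(AX(s)+Bu(s))\dd s+G\dd W(s),\qquad X(t)=x,\label{eq:state}\\
J(t,x,u)=\E\Big[\int_t^T\ell_1(u(s))\dd s+\phi(X(T))\Big],\qquad \phi=\bar\phi\circ\Gamma.\label{eq:cost}
\end{gather}
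The operators $B$ and $G$ take values in a space $\oH$ larger than $H$, while $\Gamma$ is bounded only on $H$. To build optimal feedbacks, one needs a solution of the Hamilton--Jacobi--Bellman (HJB) equation that can be differentiated along the range of $B$.

\subsection{State of the art}

\paragraph{Control in infinite dimensions.}
Solving a semilinear HJB equation by a contraction, with the help of a smoothing transition semigroup, is a classical method \cite[Chapter 4]{FGS}. Gozzi and Masiero \cite{GM17,GM23} adapted it to semigroups that smooth only certain functions in certain directions. Their approach has been extended to state-dependent running costs and to stationary equations \cite{GM25,BG,BF}.

Bolli and de Feo \cite{BdF} allow both $B$ and $G$ to be unbounded. Their main result, \cite[Theorem 6.2]{BdF}, concerns existence and uniqueness of mild solutions. Its proof uses two Cameron--Martin computations, one for the semigroup and one for the time convolution, and a contraction in a space of differentiable cylindrical functions. They reach the verification theorem through approximating classical solutions and It\^o's formula, and the feedback through second-order estimates.

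\paragraph{Control of Volterra equations.}
When the control enters through the noise, as it does in \eqref{eq:svie}, backward SDEs are an alternative \cite{FT}. Fontana \cite{Fon} has recently used them to characterize the value and the optimal controls for general kernels, in the weak formulation and without a lift. Our concern is the HJB equation itself, and the closed loop on a given probability space.

\subsection{Our results}

\paragraph{The statement has to be corrected.}
As printed, \cite[Theorem 6.2]{BdF} is false. Proposition \ref{prop:counter} gives a counterexample in $\R^2$ with a smooth terminal cost. The reason is that the hypothesis controls the noise accumulated on the intervals $[t,T]$, whereas the convolution term involves all intervals $[t,s]$. We assume the inequality on all of these (Hypothesis \ref{hyp:smooth}). This is equivalent to the gradient estimate used in the original proof (Remark \ref{rem:compare}). Some secondary assertions of the theorem also need amending, and they are listed in Remark \ref{rem:amend}.

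\paragraph{The abstract problem.}
Under Hypotheses \ref{hyp:data} and \ref{hyp:smooth} we prove that there is exactly one cylindrical mild solution (Theorem \ref{thm:main}). Any singularity exponent $\gamma\in(0,1)$ and any bounded continuous $\bar\phi$ are allowed, where \cite{BdF} takes $\gamma=1/2$ and a Lipschitz cost. We then prove the verification theorem (Theorem \ref{thm:verif}) and, for Lipschitz $\bar\phi$ and a Lipschitz minimizer of the Hamiltonian, construct the optimal feedback (Theorem \ref{thm:feedback}).

We work with the forecast $Y_s=\Gamma e^{(T-s)A}X(s)$ of the terminal observation. It has no unbounded drift, and its transition operators are convolutions. This has three consequences.
\begin{itemize}
\item A single lemma treats the semigroup, the convolution and the controlled process. It needs no change of measure and no inverse of a covariance.
\item The contraction acts on the gradient alone, in a weighted space of continuous functions. Translation invariance then shows that the gradient is Lipschitz whenever $\bar\phi$ is. The second-order estimates of \cite[Theorem 6.3]{BdF} are not needed, and we do not reprove them.
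\item The verification theorem follows from Fubini's theorem. We need neither classical approximate solutions, nor It\^o's formula, nor \cite[Hypothesis 7.4]{BdF}.
\end{itemize}
Several ingredients are borrowed. The forecast is the ``predicted miss'' of Bene\v s \cite{Ben}; related variables appear in \cite{Art,VZ}. The cylindrical form of the solution comes from \cite{GM17,GM23,BdF}. The idea of replacing classical approximations by a Dynkin formula for mild solutions is due to Federico and Gozzi \cite{FG}. No result of \cite{BdF} is used in our proofs.

\paragraph{The Volterra problem.}
Theorem \ref{thm:volterra} checks our hypotheses for \eqref{eq:svie} with $g\ne0$, for every nonzero kernel admissible in \cite{BdF} and every $c\in\R$. No assumption on the resolvent kernel is needed.

\section{The abstract stochastic optimal control problem}

\paragraph{Notations.}
All of $H,\oH,K,\Xi,\Y$ are real separable Hilbert spaces, and $H\hookrightarrow\oH$ densely. We write $C_b^1$ for bounded functions with a bounded continuous gradient, and $\|\cdot\|_{L^2}$ for the norm of $L^2(\Omega)$. The symbol $\nabla^Bv(x)\in K$ denotes the Fr\'echet gradient of $k\mapsto v(x+Bk)$ at $k=0$. Constants $C$ may change from line to line.

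\paragraph{State equation.}
Let $W$ be a cylindrical Wiener process on $\Xi$ with respect to a filtration $(\mathcal F_s)$ satisfying the usual conditions. Admissible controls are the progressively measurable processes with values in a set $U\subset K$. For $x\in\oH$, equation \eqref{eq:state} means
\begin{equation}\label{eq:mild}
X(s)=\oS(s-t)x+\int_t^s\oS(s-r)Bu(r)\dd r+\int_t^s\oS(s-r)G\dd W(r).
\end{equation}

\begin{hypothesis}[Data]\label{hyp:data}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The operator $A$ generates a $C_0$-semigroup $S$ on $H$. This extends to a $C_0$-semigroup $\oS$ on $\oH$ such that $\oS(r)\oH\subseteq H$ for $r>0$.
\item $B\in\mathcal L(K,\oH)$, $G\in\mathcal L(\Xi,\oH)$ and $\Gamma\in\mathcal L(H,\Y)$.
\item Both integrals in \eqref{eq:mild} take values in $H$. For the stochastic integral this means that $\int_0^T\|\oS(r)G\|^2_{HS(\Xi,H)}\dd r<\infty$.
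\item The set $U$ is nonempty and bounded, $\ell_1:U\to\R$ is Borel and bounded below, and $\bar\phi\in C_b(\Y)$.
\end{enumerate}
\end{hypothesis}

Item (iii) gives a meaning to $\phi(X(T))$. It is taken for granted in \cite[Definition 2.2]{BdF}.

\paragraph{Cost functional.}
Let $V(t,x)=\inf_uJ(t,x,u)$, and define
\[
H_{CV}(p;u)=\langle p,u\rangle+\ell_1(u),\qquad H_{min}(p)=\inf_{u\in U}H_{CV}(p;u).
\]
The lower bound on $\ell_1$ says exactly that $H_{min}$ is finite. It is then Lipschitz with constant $L=\sup_{u\in U}|u|$.

\begin{remark}[Regularity of $\phi$ and of $\bar\phi$]\label{rem:proj}
In \cite{BdF}, $\phi$ is Lipschitz on $H$ and $\bar\phi$ is only bounded and Borel. To cover this case, replace $\Y$ by $(\ker\Gamma)^\perp$ and $\Gamma$ by the orthogonal projection onto it. Then $\bar\phi$ becomes a restriction of $\phi$ and inherits its regularity. Hypothesis \ref{hyp:smooth} below is unaffected, because it compares two continuous seminorms of $\Gamma^*z$ and $\operatorname{Im}\Gamma^*$ is dense in $(\ker\Gamma)^\perp$. The uniqueness class in Definition \ref{def:mild} can only grow.
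\end{remark}

\section{Two-time $\Gamma$-smoothing}

For $0\le s<T$ put
\[
\pi_s=\Gamma\oS(T-s),\qquad \beta(s)=\pi_sB,\qquad \sigma(s)=\pi_sG,
\]
and let $\pi_T=\Gamma$ on $H$. By the closed graph theorem, $\oS(\varepsilon)\in\mathcal L(\oH,H)$ for $\varepsilon>0$. Since $\pi_s=\Gamma S(T-s-\varepsilon)\oS(\varepsilon)$ for small $\varepsilon$, and both $S$ and $S^*$ are strongly continuous, the maps $(s,x)\mapsto\pi_sx$ and $(s,z)\mapsto\beta(s)^*z$ are continuous for $s<T$. The first is also continuous on $[0,T]\times H$. For $t\le s\le T$ let
\[
N_{t,s}=\int_t^s\sigma(r)\dd W(r),\qquad C_{t,s}=\int_t^s\sigma(r)\sigma(r)^*\dd r,\qquad R_{t,s}F(y)=\E F(y+N_{t,s}).
\]
The variable $N_{t,s}$ is Gaussian with covariance $C_{t,s}$ and is independent of $\mathcal F_t$. We take it pathwise continuous in $(t,s)$.

\begin{hypothesis}[Two-time $\Gamma$-smoothing]\label{hyp:smooth}
There are $\kappa>0$ and $\gamma\in(0,1)$ such that
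\begin{equation}\label{eq:hyp}
|\beta(t)^*z|\le\kappa\,(s-t)^{-\gamma}\langle C_{t,s}z,z\rangle^{1/2},\qquad 0\le t<s\le T,\quad z\in\Y.
\end{equation}
\end{hypothesis}

Taking $s=T$ gives $\|\Gamma\oS(r)B\|\le Cr^{-\gamma}$ on $(0,T]$, so $\|\beta\|$ is integrable. Applying $\pi_s$ to \eqref{eq:mild}, we find that the \emph{forecast} $Y_s=\pi_sX(s)$ satisfies
\begin{equation}\label{eq:Y}
Y_s=y+\int_t^s\beta(r)u(r)\dd r+N_{t,s},\qquad t\le s\le T,
\end{equation}
with $y=\pi_tx$. (At $s=T$, apply $\Gamma S(\varepsilon)$ to the drift integral and let $\varepsilon\downarrow0$ by dominated convergence.) In particular $\phi(X(T))=\bar\phi(Y_T)$. If $P$ is the transition semigroup of \eqref{eq:state} with $u=0$, then \eqref{eq:Y} gives
\begin{equation}\label{eq:PR}
P_{s-t}[F\circ\pi_s](x)=R_{t,s}F(\pi_tx).
\end{equation}

\begin{lemma}[Smoothing and Dynkin formula]\label{lem:key}
Assume Hypotheses \ref{hyp:data} and \ref{hyp:smooth}. Let $s\in(0,T]$ and $F\in C_b(\Y)$. There is a continuous map $(t,y)\mapsto D_{t,s}F(y)$ from $[0,s)\times\Y$ to $K$ such that, for all $k\in K$ and all admissible $u$, with $Y$ given by \eqref{eq:Y},
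\begin{align}
|D_{t,s}F(y)|&\le\kappa\,(s-t)^{-\gamma}\|F(y+N_{t,s})\|_{L^2},\label{eq:a}\\
R_{t,s}F(y+\beta(t)k)&=R_{t,s}F(y)+\int_0^1\langle D_{t,s}F(y+\theta\beta(t)k),k\rangle\dd\theta,\label{eq:b}\\
\E F(Y_s)&=R_{t,s}F(y)+\E\int_t^s\langle D_{r,s}F(Y_r),u(r)\rangle\dd r.\label{eq:c}
\end{align}
\end{lemma}

By \eqref{eq:b}, $D_{t,s}F(y)$ is the gradient of $k\mapsto R_{t,s}F(y+\beta(t)k)$ at $0$. Hence $D_{t,s}$ is linear, vanishes on constants and commutes with translations.

\begin{proof}
\emph{Step 1: $F\in C^1_b(\Y)$.} Put $z=\E\nabla F(y+N_{t,s})$ and $D_{t,s}F(y)=\beta(t)^*z$. This is continuous in $(t,y)$ and satisfies \eqref{eq:b}. Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[
\langle C_{t,s}z,z\rangle=\E\big[F(y+N_{t,s})\langle z,N_{t,s}\rangle\big]\le\|F(y+N_{t,s})\|_{L^2}\langle C_{t,s}z,z\rangle^{1/2}.
\]
Together with \eqref{eq:hyp}, this is \eqref{eq:a}.

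For \eqref{eq:c}, switch the control off at time $r$. The resulting endpoint
\[
Y_r+N_{r,s}=y+N_{t,s}+\int_t^r\beta(\rho)u(\rho)\dd\rho
\]
is absolutely continuous in $r$. By the ordinary chain rule,
\[
F(Y_s)-F(y+N_{t,s})=\int_t^s\langle\beta(r)^*\nabla F(Y_r+N_{r,s}),u(r)\rangle\dd r.
\]
Take expectations and use the independence of $N_{r,s}$ from $\mathcal F_r$.

\emph{Step 2: $F\in C_b(\Y)$.} Let $\Pi_n$ be finite-rank orthogonal projections increasing to the identity. Set $F_n(y)=\int F(\Pi_ny+w)\rho_n(w)\dd w$, where $\rho_n$ is a smooth probability density on $\Pi_n\Y$ supported in $\{|w|\le1/n\}$. Then $F_n\in C^1_b(\Y)$, $|F_n|\le\|F\|_\infty$, and $F_n\to F$ uniformly on compact sets.

If $\mathcal C\subset\Y$ is compact, then so is $\{y+N_{t,s}:y\in\mathcal C,\ 0\le t\le s\}$, almost surely. Therefore $\|(F_n-F)(y+N_{t,s})\|_{L^2}\to0$ uniformly on $[0,s]\times\mathcal C$. By \eqref{eq:a} for $F_n-F_m$, the maps $(s-t)^\gamma D_{t,s}F_n(y)$ converge uniformly on $[0,s)\times\mathcal C$. The limit defines a continuous $D_{t,s}F$, and \eqref{eq:a}--\eqref{eq:c} pass to the limit by dominated convergence.
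\end{proof}

If $F=F_s$ is jointly continuous in $(s,y)$ and bounded locally uniformly in $s$, this construction exhibits $D_{t,s}F_s(y)$ as a pointwise limit of continuous functions of $(t,s,y)$. It is therefore jointly Borel.

\begin{remark}[Comparison with $\Gamma$-smoothing]\label{rem:compare}
By the Douglas lemma \cite[Appendix B]{DPZ}, \eqref{eq:hyp} says that $\operatorname{Im}\beta(t)\subseteq\operatorname{Im}C_{t,s}^{1/2}$ and $\|C_{t,s}^{-1/2}\beta(t)\|\le\kappa(s-t)^{-\gamma}$. The case $s=T$ is \cite[Hypothesis 3.3]{BdF} on our horizon. That case implies all the others if $\ker\Gamma$ is invariant under $S$: normalize $\Gamma$ as in Remark \ref{rem:proj}, and apply it at time $T-(s-t)$ to the vector $S(T-s)^*z$.

In general it does not. The proof of \cite[Lemma 5.3]{BdF} shifts a Gaussian measure whose covariance is $C_{t,s}$, in our notation, but estimates the shift as if the interval were $[T-(s-t),T]$. The bound used there is
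\[
|\nabla^BP_{s-t}[F\circ\pi_s]|\le C(s-t)^{-\gamma}\|F\|_\infty,
\]
and this is equivalent to \eqref{eq:hyp} up to the constant. One implication is Lemma \ref{lem:key}. For the other, take $F=\sin(a\langle z,\cdot\rangle)$ and $x=0$. The left side is then $a|\beta(t)^*z|e^{-a^2\langle C_{t,s}z,z\rangle/2}$, and it remains to maximize over $a>0$.
\end{remark}

\section{The abstract HJB equation}

With $\mathcal A$ the formal generator of $P$, the HJB equation is $-\partial_tv=\mathcal Av+H_{min}(\nabla^Bv)$, $v(T,\cdot)=\phi$.

\begin{definition}[Mild solution]\label{def:mild}
A \emph{mild solution} is a bounded function $v$, continuous on $[0,T)\times\oH$ and on $[0,T]\times H$, with the following properties. The gradient $\nabla^Bv$ exists and is continuous on $[0,T)\times\oH$, it satisfies $|\nabla^Bv(t,x)|\le C(T-t)^{-\gamma}$, and
\begin{equation}\label{eq:hjb}
v(t,x)=P_{T-t}[\phi](x)+\int_t^TP_{s-t}\big[H_{min}(\nabla^Bv(s,\cdot))\big](x)\dd s.
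\end{equation}
It is \emph{cylindrical} if $\nabla^Bv(t,x)=q(t,\pi_tx)$ for some continuous $q:[0,T)\times\Y\to K$.
\end{definition}

The uniqueness class $\Sigma^1_{T,1/2}$ of \cite{BdF} consists, after time reversal, of functions $f(t,\pi_tx)$ with $f$ continuously differentiable in $y$. Every mild solution in that class is cylindrical, with $q=\beta^*\nabla_yf$.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Under Hypotheses \ref{hyp:data} and \ref{hyp:smooth} there is exactly one cylindrical mild solution $v$. It has the form $v(t,x)=f(t,\pi_tx)$, $\nabla^Bv(t,x)=p(t,\pi_tx)$, where $f$ and $p$ are continuous and
\begin{equation}\label{eq:est}
|f(t,y)-(T-t)H_{min}(0)|+(T-t)^\gamma|p(t,y)|\le C\|\bar\phi\|_\infty .
\end{equation}
The constant depends only on $\kappa,\gamma,L,T$.
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the Banach space of continuous maps $p:[0,T)\times\Y\to K$ with finite norm
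\[
\|p\|=\sup_{t,y}e^{-\lambda(T-t)}(T-t)^\gamma|p(t,y)|,
\]
where $\lambda>0$ is chosen below. For $p\in\mathcal E$ put $h_s=H_{min}(p(s,\cdot))$ and
\begin{equation}\label{eq:fPhi}
f_p(t,\cdot)=R_{t,T}\bar\phi+\int_t^TR_{t,s}h_s\dd s,\qquad
\Phi p(t,\cdot)=D_{t,T}\bar\phi+\int_t^TD_{t,s}h_s\dd s.
\end{equation}
Since $|h_s|\le C(T-s)^{-\gamma}$, the function $f_p$ is bounded and continuous on $[0,T]\times\Y$. The map $\Phi p$ is continuous too. Indeed, if $(t_n,y_n)\to(t,y)$ with $t<T$, the integrands $1_{\{s>t_n\}}D_{t_n,s}h_s(y_n)$ converge for $s\ne t$. They are bounded by $C1_{\{s>t_n\}}(s-t_n)^{-\gamma}(T-s)^{-\gamma}$, hence uniformly integrable. Integrating \eqref{eq:b} in $s$, and using $\pi_t(x+Bk)=\pi_tx+\beta(t)k$, we obtain
\begin{equation}\label{eq:grad}
\nabla^B[f_p(t,\pi_t\,\cdot)](x)=\Phi p(t,\pi_tx).
\end{equation}

\emph{Existence.} By \eqref{eq:a}, $\|\Phi0\|\le\kappa\|\bar\phi\|_\infty$, and for $p,q\in\mathcal E$,
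\begin{equation}\label{eq:contr}
|\Phi p-\Phi q|(t,y)\le\kappa L\int_t^T(s-t)^{-\gamma}\|(p-q)(s,y+N_{t,s})\|_{L^2}\dd s.
\end{equation}
Thus $\|\Phi p-\Phi q\|\le\kappa L\,\|p-q\|\sup_{0<\tau\le T}I_\lambda(\tau)$, where
\[
I_\lambda(\tau)=\int_0^\tau\frac{\tau^\gamma e^{-\lambda r}}{r^\gamma(\tau-r)^\gamma}\dd r
\le\int_0^\tau e^{-\lambda r}\big(r^{-\gamma}+(\tau-r)^{-\gamma}\big)\dd r .
\]
By H\"older's inequality the right side tends to $0$ as $\lambda\to\infty$, uniformly in $\tau\le T$. Fix $\lambda$ so that $\Phi$ is a $\frac12$-contraction of $\mathcal E$. Let $p$ be its fixed point and $f=f_p$. By \eqref{eq:grad} and \eqref{eq:PR}, $v(t,x)=f(t,\pi_tx)$ is a cylindrical mild solution.

\emph{Uniqueness.} Let $w$ be a mild solution with $\nabla^Bw(t,x)=q(t,\pi_tx)$. Projecting $q(t,y)$ onto a ball of radius $C(T-t)^{-\gamma}$, we may assume that $q\in\mathcal E$. Equation \eqref{eq:hjb} says that $w(t,x)=f_q(t,\pi_tx)$. So by \eqref{eq:grad}, $q=\Phi q$ on the set
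\[
\mathcal M=\{(t,\pi_tx):t<T,\ x\in\oH\}.
\]
If $(t,y)\in\mathcal M$ and $t<s<T$, then $(s,y+N_{t,s})\in\mathcal M$ almost surely, by \eqref{eq:Y} with $u=0$. Hence \eqref{eq:contr} gives the same contraction estimate with all suprema restricted to $\mathcal M$. It follows that $q=p$ on $\mathcal M$, and then $w=v$ by \eqref{eq:hjb}.

\emph{The estimate.} Let $f',p'$ correspond to another datum $\bar\phi'$. Then $\|p-p'\|\le\kappa\|\bar\phi-\bar\phi'\|_\infty+\frac12\|p-p'\|$, so \eqref{eq:fPhi} yields
\begin{equation}\label{eq:stab}
|f-f'|(t,y)+(T-t)^\gamma|p-p'|(t,y)\le C\|\bar\phi-\bar\phi'\|_\infty .
\end{equation}
For $\bar\phi'=0$ we have $p'=0$ and $f'=(T-t)H_{min}(0)$. This gives \eqref{eq:est}.
\end{proof}

\begin{theorem}[Regularity]\label{thm:reg}
In the setting of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\phi$ extends continuously to $\oH$, then $v$ extends continuously to $[0,T]\times\oH$.
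\item If $\bar\phi$ is Lipschitz, then
\begin{equation}\label{eq:lip}
\Lip f(t,\cdot)+(T-t)^\gamma\Lip p(t,\cdot)\le C\Lip\bar\phi,\qquad |\nabla^Bv(t,x)|\le C\,\|\beta(t)\|\Lip\bar\phi .
\end{equation}
\item If $\bar\phi$ is Lipschitz and $B\in\mathcal L(K,H)$, then $\nabla^Bv$ is bounded. It extends continuously to $[0,T]\times H$ if $\bar\phi\in C^1_b(\Y)$. It also does so if $\phi$ is continuously $B$-differentiable and $\|\beta(t)-\Gamma B\|\to0$ as $t\uparrow T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $v(t,\cdot)=P_{T-t}[\phi]+O((T-t)^{1-\gamma})$, and the first term is continuous on $[0,T]\times\oH$.

(ii) The datum $\bar\phi(\cdot+a)$ corresponds to $f(t,\cdot+a)$ and $p(t,\cdot+a)$. So the first bound is a case of \eqref{eq:stab}. The second follows because $p(t,\cdot)$ is the derivative of $f(t,\cdot)$ along $\beta(t)$.

(iii) Now $\beta$ is bounded, hence so is $p$, and $p(t,\cdot)=D_{t,T}\bar\phi+O((T-t)^{1-\gamma})$. If $\bar\phi\in C^1_b$, the first term equals $B^*S(T-t)^*\Gamma^*\E\nabla\bar\phi(y+N_{t,T})$, which is continuous up to $t=T$. In the other case, its value at $\pi_tx$ differs from $P_{T-t}[\nabla^B\phi](x)$ by at most $\|\beta(t)-\Gamma B\|\Lip\bar\phi$.
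\end{proof}

\begin{remark}[The other amendments]\label{rem:amend}
Besides the smoothing condition, our statements differ from \cite[Theorem 6.2]{BdF} in four places.
\begin{enumerate}[label=(\alph*)]
\item Continuity on all of $[0,T]\times\oH$ requires the assumption in Theorem \ref{thm:reg}(i), since $v(T,\cdot)=\phi$.
\item The term $(T-t)H_{min}(0)$ cannot be omitted from \eqref{eq:est}, as $\bar\phi=0$ shows.
\item The function $f$ need not be differentiable in every direction of $\Y$; take $B=0$, $G=0$ and a nonsmooth $\bar\phi$. This is why our uniqueness class is larger than $\Sigma^1_{T,1/2}$.
\item The final assertion of that theorem is replaced by Theorem \ref{thm:reg}(ii)--(iii). Its bound $|\nabla^Bv|\le C(\|\phi\|_\infty+\|\nabla^B\phi\|_\infty)$ fails even under Hypothesis \ref{hyp:smooth}. On $\R^2$ take $A(x_1,x_2)=(x_2,0)$, $\Gamma x=x_1$, $B=G=(0,1)^\top$, $U=\{0\}$, $\ell_1=0$ and $\bar\phi(y)=\sin ny$. Then \eqref{eq:hyp} holds with $\kappa=\sqrt3$ and $\gamma=1/2$, and $\nabla^B\phi=0$. Yet $\nabla^Bv(T-r,0)=nre^{-n^2r^3/6}$, which equals $n^{1/3}e^{-1/6}$ at $r=n^{-2/3}$.
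\end{enumerate}
\end{remark}

\section{Verification theorem}

\begin{theorem}[Fundamental identity and verification]\label{thm:verif}
Assume Hypotheses \ref{hyp:data} and \ref{hyp:smooth}, and let $v$ be the solution in Theorem \ref{thm:main}. Let $t<T$, $x\in\oH$, let $u$ be admissible, and put $p_s=\nabla^Bv(s,X(s))$. Then, in $(-\infty,+\infty]$,
\begin{equation}\label{eq:fund}
J(t,x,u)=v(t,x)+\E\int_t^T\big[H_{CV}(p_s;u(s))-H_{min}(p_s)\big]\dd s.
\end{equation}
In particular $v\le V$. If $u(s)$ minimizes $H_{CV}(p_s;\cdot)$ for almost every $(s,\omega)$, then $u$ is optimal and $v(t,x)=V(t,x)$.
\end{theorem}

\begin{proof}
Let $h_s=H_{min}(p(s,\cdot))$. Apply \eqref{eq:c} to $\bar\phi$ at time $T$ and to $h_s$ at time $s$, and integrate in $s$. Since $(s-r)^{-\gamma}(T-s)^{-\gamma}$ is integrable on $\{t<r<s<T\}$, Fubini's theorem gives
\[
\E\Big[\bar\phi(Y_T)+\int_t^Th_s(Y_s)\dd s\Big]
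=f(t,\pi_tx)+\E\int_t^T\Big\langle D_{r,T}\bar\phi(Y_r)+\int_r^TD_{r,s}h_s(Y_r)\dd s,\ u(r)\Big\rangle\dd r .
\]
The first argument of the inner product is $\Phi p(r,Y_r)=p(r,Y_r)=p_r$, and $h_s(Y_s)=H_{min}(p_s)$. Adding $\E\int_t^T\ell_1(u(s))\dd s$ to both sides gives \eqref{eq:fund}. The integrand in \eqref{eq:fund} is nonnegative, and it vanishes exactly at minimizers.
\end{proof}

\section{Optimal feedback controls}

\begin{theorem}[Optimal feedback]\label{thm:feedback}
Assume Hypotheses \ref{hyp:data} and \ref{hyp:smooth}, and let $\bar\phi$ be Lipschitz. Suppose that there is a Lipschitz map $\psi:K\to U$ with $H_{CV}(q;\psi(q))=H_{min}(q)$ for all $q\in K$. Then, for $t<T$ and $x\in\oH$, the closed loop equation
\[
\mathrm dX(s)=\big[AX(s)+B\psi(\nabla^Bv(s,X(s)))\big]\dd s+G\dd W(s),\qquad X(t)=x,
\]
has a mild solution, unique up to modification. The control $u^*(s)=\psi(\nabla^Bv(s,X(s)))$ is optimal, and $v=V$.
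\end{theorem}

\begin{proof}
The forecast of any solution must satisfy
\[
Y_s=\pi_tx+\int_t^s\beta(r)\psi(p(r,Y_r))\dd r+N_{t,s}.
\]
By \eqref{eq:lip}, the drift is uniformly Lipschitz in $y$ on each interval $[t,T-\varepsilon]$. Picard iteration gives a unique continuous adapted solution $Y$ on $[t,T)$. The control $u^*(s)=\psi(p(s,Y_s))$ takes values in $U$, so it is admissible. By \eqref{eq:Y}, its state $X$ has forecast $Y$ and therefore solves the closed loop equation. Any other solution has the same forecast, hence the same control and the same state. Theorem \ref{thm:verif} gives optimality.
\end{proof}

\section{Optimal control of stochastic Volterra integral equations}

Consider \eqref{eq:svie} with $b,c,g\in\R$, a scalar Brownian motion $W$, and
\begin{equation}\label{eq:kernel}
\Ker(r)=\int_{[0,\infty)}e^{-r\theta}\,m(\mathrm d\theta),\qquad 0<\int_{[0,\infty)}(1+\theta)^{-1/2}\,m(\mathrm d\theta)<\infty,
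\end{equation}
where $m$ is a positive measure. This includes every nonzero kernel admissible in \cite[Definition 9.1]{BdF}, such as $r^{\alpha-1}$ with $\frac12<\alpha<1$.

\paragraph{The lift.}
We use the lift of \cite{FGW,BdF}, with weights as in \cite{Ham}:
\begin{gather*}
H=L^2\big((1+\theta)^{1/2}m\big),\qquad \oH=L^2\big((1+\theta)^{-1/2}m\big),\qquad K=\Xi=\Y=\R,\\
\Gamma x=\int x\dd m,\qquad Ax=-\theta x+c\,(\Gamma x)\mathbf 1,\qquad B=b\mathbf 1,\qquad G=g\mathbf 1.
\end{gather*}
By \eqref{eq:kernel}, $\Gamma$ is bounded on $H$ and $\mathbf 1\in\oH$. The form $\langle-Ax,x'\rangle_{\oH}$ is bounded on $H\times H$, and $\langle-Ax,x\rangle_{\oH}\ge\frac12|x|_H^2-C|x|_{\oH}^2$. Such a form generates an analytic semigroup $\oS$ on $\oH$, which maps $\oH$ into $H$ at positive times and restricts to a $C_0$-semigroup on $H$ \cite[Section 3.6]{Tan}. Integrating the last inequality along $\oS(r)x$ gives
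\begin{equation}\label{eq:energy}
\int_0^T|\oS(r)x|_H^2\dd r\le C|x|_{\oH}^2.
\end{equation}

Let $\xi_0(r)=\int e^{-r\theta}x\dd m$. By variation of constants, $\zeta=\Gamma\oS(\cdot)x$ solves $\zeta=\xi_0+c\,\Ker*\zeta$. In particular $\Ker_c=\Gamma\oS(\cdot)\mathbf 1$ belongs to $L^2(0,T)$ and solves
\begin{equation}\label{eq:res}
\Ker_c=\Ker+c\,\Ker*\Ker_c.
\end{equation}
These two identities and the stochastic Fubini theorem show that $\xi=\Gamma X$ solves \eqref{eq:svie} when $X(0)=x$.

\begin{theorem}\label{thm:volterra}
Assume \eqref{eq:kernel}, $g\ne0$ and Hypothesis \ref{hyp:data}(iv). For all $b,c\in\R$, the lift satisfies Hypotheses \ref{hyp:data} and \ref{hyp:smooth} with $\gamma=1/2$. Hence Theorems \ref{thm:main} and \ref{thm:verif} apply, and so does Theorem \ref{thm:feedback} under its two Lipschitz assumptions.
\end{theorem}

\begin{proof}
Items (i) and (ii) of Hypothesis \ref{hyp:data} were checked above, and (iii) follows from \eqref{eq:energy}. We claim that, for some $M\ge1$,
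\[
0\le\Ker_c(r)\le M\Ker_c(\rho),\qquad 0<\rho\le r\le T.
\]
For $c=0$ this holds with $M=1$, since $\Ker$ is nonincreasing. It also holds with $M=1$ for $c<0$. Indeed, $|c|\Ker_c$ is then the resolvent of $|c|\Ker$, and the resolvent of a locally integrable completely monotone kernel is completely monotone \cite[Theorem 5.3.1]{GLS}. For $c>0$, the Neumann series of \eqref{eq:res} gives $\Ker_c\ge\Ker$. Moreover $\Ker*\Ker_c$ is bounded, because both factors are in $L^2(0,T)$, and $\Ker\ge\Ker(T)>0$ on $(0,T]$. So $\Ker\le\Ker_c\le M\Ker$, and the claim follows.

Since $\beta(t)=b\Ker_c(T-t)$ and $\sigma(r)=g\Ker_c(T-r)$, the claim gives
\[
(s-t)\beta(t)^2\le M^2b^2\int_t^s\Ker_c(T-r)^2\dd r=M^2(b/g)^2\,C_{t,s}.
\]
This is \eqref{eq:hyp} with $\gamma=1/2$.
\end{proof}

Here the forecast is a real number. The feedback of Theorem \ref{thm:feedback} is therefore computed from a single scalar SDE, and $f$ and $p$ do not depend on the weights used in the lift.

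\appendix
\section{$\Gamma$-smoothing alone does not give existence}

Take $H=\oH=\R^2$, $K=\Xi=\Y=\R$, $T=1$, $U=[-1,1]$, $\ell_1=0$, $\bar\phi(y)=e^{-y^2}$, and
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad G=\begin{pmatrix}1\\-1\end{pmatrix},\qquad \Gamma x=x_1.
\]
Then $H_{min}(p)=-|p|$, $\Gamma S(r)B=1$ and $\Gamma S(r)G=1-r$. For every $r>0$,
\[
\int_0^r(\Gamma S(\rho)G)^2\dd\rho=r\Big(1-r+\frac{r^2}3\Big)\ge\frac r4 .
\]
So \cite[Hypothesis 3.3]{BdF} holds with $\gamma=1/2$ and constant $2$. The other assumptions of \cite[Theorem 6.2]{BdF} clearly hold. On the other hand $\beta=1$ and $C_{0,s}=s^3/3$, so \eqref{eq:hyp} fails.

\begin{proposition}\label{prop:counter}
For these data and $\gamma=1/2$ there is no mild solution, cylindrical or not.
\end{proposition}

\begin{proof}
Suppose that $v$ is one.

\emph{Step 1: $v$ is the value.} In the variable $S(1-t)x\in\R^2$, equation \eqref{eq:hjb} has the form of the first formula in \eqref{eq:fPhi}, with $\Gamma$ replaced by the identity. Mollification in this variable commutes with the convolutions $R_{t,s}$, and it turns $\phi$ and $H_{min}(\nabla^Bv(s,\cdot))$ into $C^1_b$ functions. For such functions, the proof of \eqref{eq:c} used only the integrability of $\|\beta\|$. So the computation in the proof of Theorem \ref{thm:verif} applies to the mollified equation. Since $\nabla^Bv$ is continuous and bounded by $C(1-s)^{-1/2}$, we may remove the mollification. With $p_s=\nabla^Bv(s,X(s))$, we obtain, on any stochastic basis,
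\[
J(t,x,u)=v(t,x)+\E\int_t^1\big(|p_s|+p_su(s)\big)\dd s .
\]
The feedback $u(s)=-p_s/(p_s^2+\delta^2)^{1/2}$ makes the integrand at most $\delta$. In the variable above, its closed loop equation has bounded measurable coefficients that are continuous in space, so it has a weak solution \cite[Theorem 6.1.7]{SV}. Hence $v(t,x)$ is the infimum of $J(t,x,u)$ over all stochastic bases and all controls.

\emph{Step 2: the value for $t>0$.} We use the comparison argument for bang-bang controls, as in \cite{Ben,IW}. The forecast solves $\mathrm dY=u\dd s+s\dd W$ with $Y_t=y=\pi_tx$. Set $\sgn0=-1$, so that $\widetilde W=\int\sgn(Y)\dd W$ is a Brownian motion; we let $\widetilde W=W$ up to time $t$. By Tanaka's formula and Skorokhod's reflection lemma \cite[Lemma 3.6.14]{KS},
\[
|Y_1|=\max\Big\{|y|+\mu_1-\mu_t,\ \max_{t\le s\le1}(\mu_1-\mu_s)\Big\},\qquad \mathrm d\mu=\sgn(Y)u\dd s+s\dd\widetilde W.
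\]
The increments of $\mu$ are at most those of $M_s=s+\int_0^sr\dd\widetilde W(r)$. Equality holds for $u=\sgn Y$, and this feedback has a weak solution by Girsanov's theorem, because $s\ge t>0$. Since $\bar\phi$ decreases in $|y|$,
\[
v(t,x)=\E\,\bar\phi\Big(M_1+\max\big\{|y|-M_t,\ -\min_{[t,1]}M\big\}\Big).
\]

\emph{Step 3: a corner at $t=0$.} Letting $t\downarrow0$ and using the continuity of $v$, we get
\[
v(0,yB)=\E\,\bar\phi\Big(M_1+\max\big\{|y|,\ -\min_{[0,1]}M\big\}\Big),\qquad y\in\R.
\]
The integrand is nonincreasing in $|y|$. The event $\{\sup_{[0,1]}|\widetilde W|\le\frac14\}$ has positive probability. On it,
\[
|M_s-s|=\Big|s\widetilde W(s)-\int_0^s\widetilde W(r)\dd r\Big|\le\frac s2 ,
\]
so $\min_{[0,1]}M=0$, $M_1\in[\frac12,\frac32]$, and the integrand equals $\bar\phi(M_1+|y|)$. Since $\bar\phi'<0$ on $[\frac12,\frac52]$, there is $c_0>0$ such that
\[
v(0,yB)\le v(0,0)-c_0|y|,\qquad |y|\le1.
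\]
Thus $\nabla^Bv(0,0)$ does not exist, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Art} Z. Artstein, Linear systems with delayed controls: a reduction, \emph{IEEE Trans. Automat. Control} 27 (1982), 869--879.
\bibitem{Ben} V. E. Bene\v s, Full ``bang'' to reduce predicted miss is optimal, \emph{SIAM J. Control Optim.} 14 (1976), 62--84.
\bibitem{BdF} G. Bolli and F. de Feo, Optimal control of stochastic Volterra integral equations with completely monotone kernels and stochastic differential equations on Hilbert spaces with unbounded control and diffusion operators, arXiv:2602.17578, version of February 2026.
\bibitem{BF} G. Bolli and F. Fuchs, Projected evolutionary lifting and well-posedness of stationary Hamilton--Jacobi--Bellman equations in infinite dimensions, arXiv:2605.05028.
\bibitem{BG} G. Bolli and F. Gozzi, Lifting and partial smoothing for stationary HJB equations and related control problems in infinite dimensions, arXiv:2510.25894.
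\bibitem{DPZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.
\bibitem{FGS} G. Fabbri, F. Gozzi and A. \'Swi\k{e}ch, \emph{Stochastic Optimal Control in Infinite Dimension}, Springer, 2017.
\bibitem{FG} S. Federico and F. Gozzi, Verification theorems for stochastic optimal control problems in Hilbert spaces by means of a generalized Dynkin formula, \emph{Ann. Appl. Probab.} 28 (2018), 3558--3599.
\bibitem{Fon} N. Fontana, Optimal control and mean field games in weak formulation for stochastic Volterra equations, arXiv:2612.22430.
\bibitem{FGW} M. Friesen, S. Gerhold and K. Wiedermann, Small-time central limit theorems for stochastic Volterra integral equations and their Markovian lifts, preprint, 2024.
\bibitem{FT} M. Fuhrman and G. Tessitore, Nonlinear Kolmogorov equations in infinite dimensional spaces: the backward stochastic differential equations approach and applications to optimal control, \emph{Ann. Probab.} 30 (2002), 1397--1465.
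\bibitem{GM17} F. Gozzi and F. Masiero, Stochastic optimal control with delay in the control I, II, \emph{SIAM J. Control Optim.} 55 (2017), 2981--3012 and 3013--3038; erratum (2021), doi:10.1137/21M1407434.
\bibitem{GM23} F. Gozzi and F. Masiero, Stochastic control problems with unbounded control operators: solutions through generalized derivatives, \emph{SIAM J. Control Optim.} 61 (2023), 586--619.
\bibitem{GM25} F. Gozzi and F. Masiero, Lifting partial smoothing to solve HJB equations and stochastic control problems, arXiv:2306.06016.
\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.
\bibitem{Ham} Y. Hamaguchi, Markovian lifting and asymptotic log-Harnack inequality for stochastic Volterra integral equations, \emph{Stochastic Process. Appl.} 178 (2024).
\bibitem{IW} N. Ikeda and S. Watanabe, A comparison theorem for solutions of stochastic differential equations and its applications, \emph{Osaka J. Math.} 14 (1977), 619--633.
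\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.
\bibitem{Tan} H. Tanabe, \emph{Equations of Evolution}, Pitman, 1979.
\bibitem{VZ} F. Viens and J. Zhang, A martingale approach for fractional Brownian motions and related path dependent PDEs, \emph{Ann. Appl. Probab.} 29 (2019), 3489--3540.
\end{thebibliography}

\end{document}
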